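# ODD COMPONENTS AND THE CONVERGENCE OF CUTTING-PLANE ALGORITHMS FOR b-MATCHINGS

Claude

*Autonomous unpublished manuscript*

We show that the cutting-plane algorithm of Padberg and Rao, when it takes its matching constraints from odd components of the support graph, needs $2^{n/6}$ rounds on certain planar matching problems with $n$ nodes and weights of $O(n)$ bits. Every linear program in the run has a unique optimum. If the constraints of all odd components are appended in every round, then even $2^{\sqrt n/5}$ further valid inequalities per round, computed in any way from the graph and the current optimum, leave a worst case of at least $2^{\sqrt n/5}$ rounds. On the other hand, we give a polynomial-time routine which is shown neither the weights nor the earlier rounds, and with which every $b$-matching problem is solved in polynomially many rounds, provided that the linear programs have unique optima or that ties are broken lexicographically. Until its last round this routine appends matching constraints whose right-hand sides are relaxed by exponentially small amounts.

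*Key words.* Odd cut-sets, $b$-matching, cutting-planes, constraint identification, worst-case analysis.

**0. Introduction.** Let $G=(V,E)$ be a graph with $n$ nodes, $m$ edges and incidence matrix $A$, and let $b$ and $d$ be vectors of positive integers. The $b$-matching problem asks for an integer solution of

$$Ax\le b,\qquad 0\le x\le d \tag{0.1}$$

that maximizes $cx$. The convex hull of the integer solutions is obtained by adding the *matching constraints* to (0.1); see Edmonds [4] and Edmonds and Johnson [5]. Padberg and Rao [14] showed that a most violated matching constraint can be found as an odd minimum cut-set, and they proposed the following algorithm. Solve the linear program (0.1). If its optimum $\bar x$ is not integral, append matching constraints violated by $\bar x$ and solve again. We call one pass through this loop a *round*. Their identification procedure [14, §2] first inspects the connected components of the support graph of $\bar x$. An odd component gives a cut-set of capacity zero, and hence a most violated constraint.

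Padberg and Rao remark that the algorithm is not polynomially bounded, but they give no example. They expect it to work well because its cuts are the ones that describe the convex hull. Computations by Grötschel and Holland [8] and by Fischetti and Lodi [6] support this expectation; see also [11]. The ellipsoid method [9] turns the identification procedure into a polynomial algorithm, but the points that it separates are not optima of the successive linear programs.

The closest earlier result is due to Chandrasekaran, Végh and Vempala [2]; see also [3]. They solve perfect matching problems in $O(n\log n)$ rounds by using specially chosen dual solutions to select and to drop constraints. Bunch [1] gave a polynomial method for $b$-matchings that works from the simplex tableau. These results leave open how many rounds the algorithm of [14] needs, and whether a routine that is given only $\bar x$ can do as well. For Kelley's method in convex minimization an exponential example is known; see [13].

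In §1 we show that the algorithm with odd components can be made to count in binary, somewhat as the simplex method does in [10]. It then needs $2^{n/6}$ rounds although a single matching constraint would suffice. The same bound holds for the primal version suggested in [14, §4] under the greatest-improvement rule. In §2 we show that, once all odd components are used in every round, no routine that derives further valid inequalities from $\bar x$ can make the number of rounds polynomial, unless it appends an enormous number of them. In §3 we show that $\bar x$ is nevertheless enough if the matching constraints are slightly relaxed and ties are broken consistently. This holds for $b$-matchings with upper bounds, and no constraint is ever dropped. It follows that appending the most violated constraints given by the odd components can turn a polynomial algorithm into one with $2^{\Omega(\sqrt n)}$ rounds. In §4 we discuss the hypotheses and say what is left open.

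**1. Odd components and binary counting.** In §§1 and 2 all $b_i$ equal one, so that the upper bounds are redundant. Let $s=b-Ax$ be the vector of slacks. For $W\subseteq V$ let $x(W)$ be the sum of $x_e$ over the edges inside $W$, let $x(W:V-W)$ be the sum over the edges leaving $W$, and let $s(W)=\sum_{i\in W}s_i$. The matching constraint of a set $W$ of odd cardinality is $x(W)\le(|W|-1)/2$. Since $2x(W)+x(W:V-W)+s(W)=|W|$, it is equivalent to

$$x(W:V-W)+s(W)\ge 1. \tag{1.1}$$

Let $k\ge3$ be odd and let $L\ge1$. A *rosette* consists of a cycle $u_0,\dots,u_{k-1}$ with edges $e_i=[u_i,u_{i+1}]$, indices taken modulo $k$, and of $k$ *ears*. Ear $i$ is a path

$$u_i,\ p_{i1},\ q_{i1},\ p_{i2},\ q_{i2},\ \dots,\ p_{iL},\ q_{iL},\ u_{i+1}$$

through $2L$ new nodes. The edges $[p_{il},q_{il}]$ are its *pairs*. Its first and last edges are its *end edges*. Let $H$ be the disjoint union of two rosettes, called left and right. Primed symbols refer to the right one.

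Let $G$ be a graph that has $H$ as a spanning subgraph and contains the edge $f=[u_0,u_0']$. Put $w_e=2^i$ on the end edges of both ears numbered $i$, put $w_e=0$ on the other edges of $H$, and put $w_e=2^{k+1}$ on the edges outside $H$. The weights of the matching problem are $c_e=2^{k+3}-w_e$. Since $2\sum_e x_e=n-s(V)$, maximizing $cx$ is the same as minimizing

$$\phi(x)=wx+2^{k+2}s(V). \tag{1.2}$$

For an integer $a$ with $0\le a<2^k$, define $I(a)$ by $a=\sum_{i\in I(a)}2^i$. In the left cycle replace $e_i$ by ear $i$ for every $i\in I(a)$. This gives an odd cycle, whose node set we call $K_a$. Define $K'_{a'}$ in the same way.

Let $x^{a,a'}$ have the value $\frac12$ on these two cycles, $1$ on the pairs of all remaining ears, and $0$ elsewhere. Its slacks are zero and $\phi(x^{a,a'})=a+a'$. The odd components of its support are exactly $K_a$ and $K'_{a'}$.

For $i\in I(a)$, let $a(i)$ be the number obtained from $a$ by changing digit $i$ to zero and all lower digits to one. Thus $a(i)<a$.

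LEMMA 1.1. *The point $x^{a,a'}$ satisfies the matching constraints of $K_t$ for all $t<a$ and of $K'_t$ for all $t<a'$. It is the unique optimum of every linear program that consists of* (0.1), *the matching constraints of*

$$K_{a(i)}\quad(i\in I(a)),\qquad K'_{a'(i)}\quad(i\in I(a')), \tag{1.3}$$

*and any further inequalities which it satisfies.*

PROOF. The edges of $H$ that leave $K_t$ are the end edges of the left ears $j\notin I(t)$. Hence at $x^{a,a'}$ the left-hand side of (1.1) for $K_t$ equals $|I(a)-I(t)|$. This is at least one if $t<a$, and it is exactly one if $t=a(i)$. The same holds on the right, which proves the first assertion.

Now multiply the constraints (1.1) of $K_{a(i)}$ and $K'_{a'(i)}$ by $2^i$ and add them. We obtain an inequality

$$\sum_e\lambda_ex_e+\sum_v\mu_vs_v\ \ge\ a+a' \tag{1.4}$$

all of whose coefficients are at most $a+a'<2^{k+1}$. So $\mu_v<2^{k+2}$ for all $v$, and $\lambda_e<w_e$ for the edges outside $H$. For an edge of $H$ that is not an end edge we have $\lambda_e=w_e=0$.

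Let $e$ be an end edge of left ear $j$. For $i\in I(a)$ it leaves $K_{a(i)}$ exactly if $j=i$, or if $j>i$ and $j\notin I(a)$. Consequently $\lambda_e=2^j=w_e$ if $j\in I(a)$, and $\lambda_e\le 2^j-1<w_e$ otherwise. The right ears are treated alike.

It follows from (1.4) that $\phi(x)\ge a+a'$ for all feasible $x$, so $x^{a,a'}$ is optimal. Moreover, any optimal $x$ has zero slacks and satisfies the constraints (1.3) with equality. It vanishes outside $H$ and on the end edges of the ears that do not belong to the two cycles.

By the degree equations, the values of such an $x$ along left ear $i$ alternate between some number $y_i$ and $1-y_i$, with $y_i$ on both end edges. We have $y_i=0$ for $i\notin I(a)$. For $i\in I(a)$, equality in the constraint of $K_{a(i)}$ gives $y_i=\frac12$. The degree equations at $u_0,\dots,u_{k-1}$ say that any two consecutive numbers $x_{e_i}+y_i$ sum to one. As $k$ is odd, all these numbers equal $\frac12$. The same argument applies on the right, so $x=x^{a,a'}$. ∎

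Take $L=1$ and let $G_k$ consist of $H$ and the edge $f$. This graph is planar and has $n=6k$ nodes. Let $x^*$ be the perfect matching formed by $f$, all pairs, and alternate edges of the two original cycles.

The set $K_{2^k-1}$ is the whole left rosette, and its constraint is $x_f+s(K_{2^k-1})\ge1$. It implies $\phi(x)\ge2^{k+1}$. Equality forces $s=0$, $x_f=1$ and zero on all end edges, and therefore $x=x^*$. So $x^*$ is the unique optimum as soon as this one constraint is present. The algorithm, however, arrives at it or at its mirror image only after counting.

THEOREM 1.1. *Suppose that in every round the cutting-plane algorithm appends the matching constraints of one or more odd components of the support of $\bar x$, chosen in any way, and nothing else. Then on $G_k$, with the above weights of at most $k+4$ bits, it needs at least $2^{k}=2^{n/6}$ rounds. Every linear program in the run has a unique optimum.*

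PROOF. Suppose that the constraints appended so far are those of $K_0,\dots,K_{a-1}$ and $K'_0,\dots,K'_{a'-1}$, where $a,a'<2^k$. At the start this holds with $a=a'=0$. By Lemma 1.1 the unique optimum is the fractional point $x^{a,a'}$. The round therefore increases $a$, or $a'$, or both, by one. This continues until one of them equals $2^k$, and then the unique optimum is $x^*$. ∎

EXAMPLE. Let $k=3$ and let both components be used in every round. With $x_f=0$ and $s=0$, the left rosette goes through the following states.

| round $a$ | optimum $(2y_0,2y_1,2y_2)$ | constraint of $K_a$ |
|---|---|---|
| 0 | (0, 0, 0) | $2y_0+2y_1+2y_2\ge1$ |
| 1 | (1, 0, 0) | $2y_1+2y_2\ge1$ |
| 2 | (0, 1, 0) | $2y_0+2y_2\ge1$ |
| 3 | (1, 1, 0) | $2y_2\ge1$ |
| 4 | (0, 0, 1) | $2y_0+2y_1\ge1$ |
| 5 | (1, 0, 1) | $2y_1\ge1$ |
| 6 | (0, 1, 1) | $2y_0\ge1$ |
| 7 | (1, 1, 1) | $0\ge1$ |

Only the last constraint brings $f$ into the solution. Whenever an ear enters the cycle, all cheaper ears leave it and have to be found again.

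Dropping constraints that are slack at the current optimum does not change the run. Indeed, if $i$ is the least element of $I(a+1)$, then $(a+1)(i)=a$, and $(a+1)(j)=a(j)$ for the other $j\in I(a+1)$. So every constraint that Lemma 1.1 requires is either new or tight at the preceding optimum.

We turn to the primal version. It maintains an integral vertex $x^1$ of the current polytope and examines an adjacent vertex $x^2$ of larger weight. If $x^2$ is integral, it moves there. Otherwise it appends matching constraints that are tight at $x^1$ and violated by $x^2$; this is problem (P2) of [14]. Under the *greatest-improvement rule*, $x^2$ is an adjacent vertex of maximum weight.

THEOREM 1.2. *Let the primal algorithm be started on $G_k$ at the optimal matching $x^*$. Suppose that it uses the greatest-improvement rule and takes its constraints from odd components of the support of $x^2$. Then it needs at least $2^{n/6}$ rounds to prove that $x^*$ is optimal.*

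PROOF. The only edge of $x^*$ that leaves $K_t$ or $K'_t$ is $f$, so all these constraints are tight at $x^*$. By the proof of Theorem 1.1 it suffices to show that the optimum $x^{a,a'}$ of the current linear program is adjacent to $x^*$.

Consider the face on which the slacks vanish, the constraints (1.3) are tight, and the end edges of the ears outside the two cycles vanish. It contains both points. On this face the end edges of all other ears have the value $(1-x_f)/2$. As in Lemma 1.1, the degree equations then determine all remaining variables from $x_f$, because $k$ is odd. Hence the face has dimension one. ∎

**2. Further cutting-planes derived from the current optimum.** The support of $x^{a,a'}$ usually has many even components. Any of them can be joined to an odd component to give another most violated constraint. One might hope to repair the algorithm by also appending such unions, or the cut-sets of a Gomory–Hu tree, or cuts of an entirely different kind. We treat all these possibilities at once.

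A *cut generator* for $G$ is a function that assigns to a point $\bar x$, a round number $t$ and a string of $r$ bits a list of at most $q$ inequalities, each valid for all matchings of $G$. We put no restriction on how it is computed, and its inequalities need not be violated by $\bar x$. The string may be chosen afresh in each round with full knowledge of $c$ and of the past, so it covers in particular a memory of $r$ bits. Apart from the string, the generator is not told $c$.

The idea is to hide which pairs belong to the left rosette. The graph $G_{k,L}$ contains the two cycles on the nodes $u_i$ and $u_i'$, and the edge $f$. For $0\le i<k$, $1\le l\le L$ and $\epsilon\in\{0,1\}$ it contains a pair $[p_{il}^\epsilon,q_{il}^\epsilon]$. Each $p_{i1}^\epsilon$ is joined to $u_i$ and $u_i'$, and each $q_{iL}^\epsilon$ is joined to $u_{i+1}$ and $u_{i+1}'$. For $l<L$, each $q_{il}^\epsilon$ is joined to $p_{i,l+1}^0$ and $p_{i,l+1}^1$. The graph has $n=2k+4kL$ nodes and maximum degree seven.

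For $\sigma=(\sigma_0,\dots,\sigma_{k-1})$ with $\sigma_i\in\{0,1\}^L$, let left ear $i$ pass through the pairs with $\epsilon=\sigma_{il}$, and let right ear $i$ pass through the other pairs with first index $i$. This defines a spanning subgraph $H_\sigma$ and weights $c_\sigma$ as in §1. Write $x^t_\sigma$ for the corresponding point $x^{t,t}$. If $i\notin I(t)$, then all $2L$ pairs with first index $i$ have the value one, and so

$$x^t_\sigma\ \text{ does not depend on }\ \sigma_i\ \text{ for } i\notin I(t). \tag{2.1}$$

LEMMA 2.1. *For every valid inequality there is a family of at most $m$ matching constraints such that every solution of* (0.1) *which violates the inequality violates a member of the family.*

PROOF. Maximize the left-hand side of the inequality over (0.1) and all matching constraints. By [4] the maximum is at most the right-hand side. A basic optimal dual solution has at most $m$ positive multipliers. Take the matching constraints among them. ∎

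Fix a cut generator. Call $\sigma$ *exposed* if, for some $t<t'<2^k$ and some string, an inequality generated from $x^t_\sigma$ in round $t$ is violated by $x^{t'}_\sigma$.

LEMMA 2.2. *The proportion of exposed $\sigma$ is at most $\eta=2^{k+r+1-L}\,kmq$.*

PROOF. Suppose that $x^{t'}_\sigma$ violates the constraint of an odd set $W$. The point is half-integral and has zero slacks, so the left-hand side of (1.1) is the integer $|W|-2x^{t'}_\sigma(W)$. It must therefore be zero. Hence $W$ is a union of components of the support, and it contains exactly one of the two odd cycles. Since $t'>t$, there is an index $i\in I(t')-I(t)$. For this $i$ we have:

(∗) $W$ contains all inner nodes of one of the two ears numbered $i$, and no inner node of the other.

Choose $\sigma$ uniformly at random. Fix $t$, the string and $i\notin I(t)$, and condition on all $\sigma_j$ with $j\ne i$. By (2.1) the output of the generator is now determined. Lemma 2.1 assigns to it at most $mq$ sets $W$. For each of these sets, (∗) holds for at most two of the $2^L$ values of $\sigma_i$. Summing over the sets, the at most $k$ indices $i$, the $2^r$ strings and the $2^k$ values of $t$ gives the bound. ∎

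We can now determine the run exactly.

THEOREM 2.1. *Suppose that in every round the algorithm appends the matching constraints of all odd components of the support of $\bar x$, together with the output of a given cut generator for $G_{k,L}$. Then for all but a proportion $\eta$ of the weights $c_\sigma$, and for every choice of the strings, the linear program in round $t=0,1,\dots,2^k-1$ has the unique optimum $x^t_\sigma$.*

*In particular, for infinitely many $n$ there is a graph with $n$ nodes and maximum degree seven on which, for every cut generator with $r\le\sqrt n/5$ and $q\le2^{\sqrt n/5}$, this algorithm needs at least $2^{\sqrt n/5}$ rounds for some weights of $O(\sqrt n)$ bits.*

PROOF. Let $\sigma$ not be exposed, and suppose that the assertion holds for the rounds before $t$. Then the constraints of $K_0,\dots,K_{t-1}$ and $K_0',\dots,K_{t-1}'$ have been appended, and $x^t_\sigma$ satisfies everything produced by the generator so far. By Lemma 1.1 it is the unique optimum. Together with Lemma 2.2 this proves the first part.

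For the second part take $L=4k$. Then $n=16k^2+2k$, so $k\ge\sqrt n/5$. For $r\le k$ and $q\le 2^k$ we get $\eta\le2^{1-k}km$, which tends to zero because $m=O(k^2)$. ∎

For a randomized generator, apply the theorem to each outcome of its random choices and average. This gives one $\sigma$ for which the conclusion holds with probability at least $1-\eta$.

The restriction on the string is necessary, up to logarithmic factors. Taking $k$ of order $\log^2n$ shows that, for polynomial $q$, a suitable constant times $n/\log^2 n$ bits per round still leaves a superpolynomial number of rounds. With $n$ bits, on the other hand, the string can name a violated matching constraint from a fixed basic optimal dual solution, and the optimal value is then reached within $m$ rounds.

**3. Constraint identification with relaxed right-hand sides.** We return to the general problem (0.1), with $m\ge2$ and $\beta=\max_i b_i$. A problem without upper bounds is covered by taking $d_e=\beta$. For $W\subseteq V$ and a set $F$ of edges leaving $W$ such that $b(W)+d(F)$ is odd, the matching constraint is

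$$x(W)+\sum_{e\in F}x_e\le\tfrac12\bigl(b(W)+d(F)-1\bigr). \tag{3.1}$$

All rows of (0.1) and (3.1) have coefficients $0,\pm1$ and integer right-hand sides. We use the following consequence of [5], of the identification procedure in [14, §3], and of the ellipsoid method [9, §§6.4–6.5].

*For a rational vector $z$ one can compute in polynomial time a $b$-matching $M(z)$ maximizing $zx$, and a family $\mathcal L(z)$ of at most $m$ constraints* (3.1), *such that $zx\le zM(z)$ holds for every $x$ satisfying* (0.1) *and $\mathcal L(z)$.*

We fix a deterministic algorithm for this purpose.

Our routine is given $G$, $b$, $d$ and $\bar x$, and nothing else. It makes a guess $z$ at the unknown vector $c$ and appends $\mathcal L(z)$. If the guess is bad, the next optimum shows in which direction it is bad. The routine has no memory in which to collect these directions, so it writes them into the low-order digits of the right-hand sides and reads them back from the next optimum.

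The guessing is done by a known use of the ellipsoid method. It was applied to the learning of half-spaces by Maass and Turán [12]. Cutting-plane methods are used in [7] to learn a hidden objective from optimal solutions.

LEMMA 3.1. *For every positive integer $N$ there is a number $T$, polynomial in $m$ and $\log N$, and a polynomial-time rule with the following property. The rule assigns a rational vector $z(g_1,\dots,g_j)$ to each list of $j<T$ nonzero integer $m$-vectors with entries at most $N$ in absolute value. There is no list $g_1,\dots,g_T$ of such vectors for which, with some vector $c$,*

$$z(g_1,\dots,g_{i-1})\,g_i\le0<c\,g_i\qquad\text{for all } i. \tag{3.2}$$

PROOF. Let $R=m!N^m$. If the system $zg_i>0$ is solvable, then by Cramer's rule the system $zg_i\ge1$ has a solution with $\|z\|_\infty\le R$. Hence the solutions of $zg_i\ge0$ in the ball of radius $m(R+1)$ about the origin include a cube of side $1/(mN)$.

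Run the central-cut ellipsoid method from this ball, using $g_1,g_2,\dots$ as normals and keeping each time the half in which $zg_i$ is larger. Let $z(g_1,\dots,g_j)$ be the centre after $j$ steps. By (3.2) every cut retains the cube. In the finite-precision version [9, §3.2] all numbers have polynomial length and each step multiplies the volume by at most $e^{-1/(5m)}$. After polynomially many steps the volume would be smaller than that of the cube. ∎

Let $D=m!$ and $N=D\beta$, and take $T$ from the lemma. A *record* is a list $(g_1,\dots,g_j)$ as above, with $0\le j<T$. Write its entries in binary fields of fixed width and pad the result with zeros to a fixed polynomial length $\ell$. Read it as a binary fraction $\zeta\in[0,1)$. Put $h=\lceil\log_2(8mD^3)\rceil$ and $p=\ell+2h+2$. The *tag* of the record is

$$\delta=2^{-(T-j)p}\,(1+2^{-h}\zeta). \tag{3.3}$$

Tags have polynomial length and are at most $2^{-h}$.

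A *relaxed system* consists of (0.1) and some constraints (3.1), each with its right-hand side increased by a tag. Removing the tags gives the corresponding *exact system*.

LEMMA 3.2. *Let $\bar x$ be the unique optimum of $cx$ over a relaxed system. Then the exact system has a unique optimum $x^0$, whose coordinates have a common denominator of at most $D$. The point $x^0$ can be computed in polynomial time from $\bar x$ alone. If $x^0$ violates a matching constraint, then $\bar x$ violates that constraint even after it has been relaxed by a tag.*

PROOF. Let $B$ be a nonsingular matrix formed by $m$ rows that are tight at $\bar x$. Let $x^0$ solve these rows as equations with their exact right-hand sides. We have $1\le|\det B|\le D$, and the cofactors of $B$ are at most $(m-1)!$ in absolute value. So $x^0$ has the common denominator $|\det B|$, and

$$\|\bar x-x^0\|_\infty\le D2^{-h}<1/(2D^2).$$

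Distinct fractions with denominators at most $D$ differ by at least $1/D^2$. Thus $x^0$ does not depend on $B$, and it can be found from $\bar x$ by continued fractions [9, §5.1].

For any row of (0.1) or (3.1), the exact slack at $x^0$ is an integer multiple of $1/|\det B|$. It differs from the slack at $\bar x$, with or without a tag, by at most $(mD+1)2^{-h}<1/D$. This proves the last assertion. It also shows that $x^0$ satisfies the exact system, and that every row which is tight at $\bar x$ is, in its exact form, tight at $x^0$.

If $y\neq x^0$ satisfies the exact system, it follows that $\bar x+\varepsilon(y-x^0)$ satisfies the relaxed system for small $\varepsilon>0$. Since $\bar x$ is the unique optimum, $cy<cx^0$. ∎

LEMMA 3.3. *In the situation of Lemma* 3.2, *suppose that one of the records whose tags occur in the system has more vectors than all the others, and that a row carrying its tag is tight at $\bar x$. Then $\bar x\ne x^0$, and this record can be computed in polynomial time from $\bar x$ alone.*

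PROOF. Let (3.3) be the tag in question and put $\kappa=(T-j)p$. The tight row is nonzero because its right-hand side is not an integer. So we may choose $B$ to contain it.

Let $v=B^{-1}\chi$, where $\chi$ is the incidence vector of the rows of $B$ that carry this tag. Then $\nu=\|v\|_\infty$ is a fraction whose numerator and denominator lie between $1$ and $D$. All other tags are at most $2^{1-\kappa-p}$. Therefore $\rho=\|\bar x-x^0\|_\infty$ satisfies

$$2^{\kappa}\rho=\nu\,(1+2^{-h}\zeta)+\theta,\qquad|\theta|\le2D2^{-p}. \tag{3.4}$$

We recover $j$, $\nu$ and $\zeta$ in turn. By (3.4), $2^\kappa\rho$ lies between $1/(2D)$ and $3D$. So $\rho>0$, and since $2^p>6D^2$, the value of $\rho$ determines $j$. Next,

$$|2^\kappa\rho-\nu|\le2D2^{-h}<1/(2D^2),$$

so $\nu$ is found by continued fractions. Finally, $2^h(2^\kappa\rho/\nu-1)$ differs from $\zeta$ by at most $2D^22^{h-p}\le2^{-\ell-2}$. This determines $\zeta$, which is a multiple of $2^{-\ell}$. ∎

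The routine, which we call $\Gamma$, treats a fractional optimum $\bar x$ as follows.

*Step* 1. Compute $x^0$ by Lemma 3.2. If $x^0=\bar x$, take the empty record. Otherwise compute a record by Lemma 3.3.

*Step* 2. If $x^0$ is integral, return the exact constraints $\mathcal L(z(g_1,\dots,g_i))$ for all initial segments of the record, and stop.

*Step* 3. Let $z$ be the vector that Lemma 3.1 assigns to the record. If $zx^0\le zM(z)$, extend the record by $g=\Delta(x^0-M(z))$, where $\Delta$ is the least common denominator of $x^0$, and repeat this step.

*Step* 4. Return the constraints $\mathcal L(z)$, each relaxed by the tag of the present record.

If a step cannot be carried out, or if the record reaches $T$ vectors, the routine returns nothing. Thus it always runs in polynomial time and returns only valid inequalities.

THEOREM 3.1. *Let the cutting-plane algorithm start from* (0.1), *append the output of $\Gamma$ in every round, and drop nothing. Suppose that every linear program in the run has a unique optimum, or that the lexicographically largest optimum is always taken. Then every round cuts off the current optimum, and an optimal $b$-matching is found after at most $T+1$ rounds. This bound, and the size of all appended constraints, are polynomial in $m$ and $\log\beta$ and do not depend on $c$.*

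PROOF. Assume first that the optima are unique. We show by induction that Step 1 recovers the record with which the preceding round ended, and that this record satisfies (3.2). In the first round there are no tags, so $\bar x=x^0$ and the record is empty.

Consider a round in which $x^0$ is not integral. Every $b$-matching satisfies the exact system, so Lemma 3.2 gives $cx^0>cM(z)$ for all $z$. Hence every vector $g$ formed in Step 3 satisfies $zg\le0<cg$. Its entries are integers of absolute value at most $D\beta$. So (3.2) is preserved, and by Lemma 3.1 the step ends with fewer than $T$ vectors in the record.

At that point $zx^0>zM(z)$, so $x^0$ violates a member of $\mathcal L(z)$. By Lemma 3.2, Step 4 cuts off $\bar x$.

In every such round after the first, the record grows. Indeed, Step 3 begins with the vector $z$ used in Step 4 of the preceding round. The present exact system contains $\mathcal L(z)$, so $zx^0\le zM(z)$.

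At the next optimum one of the new rows is tight. Otherwise that point would also be optimal without the new rows, and by uniqueness it would equal $\bar x$, which has been cut off. Since the new record is the longest one in the system, Lemma 3.3 applies in the next round. This completes the induction.

It follows that $x^0$ is nonintegral in at most $T$ rounds. When $x^0$ is integral, Step 2 returns the exact form of every constraint appended before, because the earlier records are initial segments of the present one. The next feasible region is then contained in that of the exact system, and it contains the $b$-matching $x^0$. By Lemma 3.2 its unique optimum is $x^0$, and the algorithm stops.

Now suppose that ties are broken lexicographically, and consider the first $T+2$ linear programs of the run, or all of them if there are fewer. For small $\varepsilon>0$, the points returned are their unique optima for the weights $c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$. Since $\Gamma$ does not see the weights, the run for the perturbed weights begins in the same way. By the first part it reaches an integral point. That point maximizes $cx$ over a relaxation, so it is an optimal $b$-matching.

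For the size of the constraints, note that a constraint (3.1) with right-hand side above $m\beta$ is implied by (0.1) and can be left out of $\mathcal L(z)$. ∎

The routine $\Gamma$ is a cut generator in the sense of §2, with $r=0$ and $q\le mT$. Combining Theorems 2.1 and 3.1 gives the following.

COROLLARY 3.1. *With lexicographic tie-breaking, the algorithm that appends the output of $\Gamma$ solves every matching problem in polynomially many rounds. The algorithm that appends in every round both the output of $\Gamma$ and the matching constraints of all odd components needs $2^{\Omega(\sqrt n)}$ rounds on an infinite family of matching problems.*

**4. Concluding remarks.** A cut that is most violated, and that belongs to the linear description of the convex hull, need not be a good cut for the algorithm. In our examples the constraint of an odd component moves the optimum so far that the cheaper ears drop out of the support. The new optimum then contains no trace of where they were. Such information can be kept by means of a dual solution, as in [2], or by the tags of §3. The routine $\Gamma$ is intended to show that a polynomial identification routine exists. Its precision requirements make it unsuitable for floating-point codes.

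Theorem 3.1 shows that the hypothesis on odd components cannot be omitted from Theorem 2.1. Conversely, the hypothesis on ties cannot be omitted from Theorem 3.1. To see this, take any cut generator and a $\sigma$ that is not exposed, and give weight one to the edges of $H_\sigma$ and weight zero to all others. Each $x^t_\sigma$ is a vertex of (0.1) with the maximum weight $n/2$, and it satisfies all inequalities generated from its predecessors. A solver that breaks ties arbitrarily may therefore return $x^0_\sigma,x^1_\sigma,\dots$ in turn.

Two questions are not settled here. Our examples with unique optima have weights that are exponentially large, and we do not know whether the algorithm of §1 is polynomial when the weights are polynomially bounded and all optima are unique. We also do not know whether the conclusion of Theorem 3.1 can be reached by a routine that sees only $G$, $b$, $d$ and $\bar x$ and returns polynomially many exact matching constraints. By Theorem 2.1, such a routine would sometimes have to leave the constraint of an odd component unused.
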